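\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\bc}{\mathbf c}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Directional proximal point method:\\ convergence at the optimal rate without assumptions on directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directional proximal point method (Direction PPM) replaces each proximal subproblem by a scalar problem along a ray. Hwang and Yueh obtained convergence of its iterates under two assumptions that relate the directions to the unknown limit. We remove both assumptions by constructing the directions from function values and sub-gradients at past iterates. For every convex function $f:\R^n\to\R$ whose initial sub-level set lies in a given ball of radius $R$, the entire sequence converges to a minimizer and the error after $k$ updates is $o(1/k)$, as for the full proximal point method. If the sub-gradients are H\"older continuous with exponent $\nu\in[0,1]$ and constant $L$, the same rule has error
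${\cal O}(R^2/(tk)+LR^{1+\nu}k^{-(1+3\nu)/2}e^{-\beta k/n})$,
where $t$ is the proximal parameter and $\beta>0$ is absolute. The rule knows neither $L$, $\nu$ nor $k$. A lower bound determines the minimax error of Direction PPM for all $k$ and all $n\ge2$, up to an absolute factor and the value of $\beta$. We also give a rule with ${\cal O}(n)$ operations per direction that converges for every finite convex function with a minimizer.
\end{abstract}

\section{Introduction}

The proximal point method (PPM) minimizes a convex function $f$ on $\R^n$ by repeatedly solving $\min_{\bu}f(\bu)+\frac1{2t}\|\bu-\bx\|^2$. Its guarantees require no smoothness: if $f$ has a minimizer, the iterates converge to one, and the error in value is $o(1/k)$ \cite{Guler}. The price is an $n$-dimensional subproblem in every iteration. Hwang and Yueh \cite{HY}, following \cite{CHH}, restrict this subproblem to a ray. Given a unit direction $\bar\bp$ and a parameter $t>0$, one \emph{update} of Direction PPM moves the iterate $\bx$ to
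\begin{align}\label{update}
\bu=\bx+w\bar\bp,\qquad w=\arg\min_{w'\ge0}\Big\{f(\bx+w'\bar\bp)+\frac{w'^2}{2t}\Big\}.
\end{align}
We keep $t$ fixed and write $\bx^k$ for the iterate after $k$ updates.

The main theorem of \cite{HY} (Theorem 9 there) states that $\{\bx^k\}$ converges to a minimizer under two assumptions. Sub-gradient-relatedness excludes vanishing slopes along subsequences that tend to a non-minimizer. Target-relatedness asks each direction to make an acute angle with the direction to the limit points. Both refer to the outcome of the run, and it is not clear how to enforce them when $f$ is not differentiable. The theorem also asserts a distance inequality, from which a rate ${\cal O}(1/k)$ is deduced. We show in Section~\ref{sec:scalar} that the inequality and the rate can fail under these assumptions. The question therefore remains whether scalar proximal steps can recover the guarantees of PPM.

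We show that they can, and we determine how fast. Put
\begin{align}\label{E}
{\cal E}_\beta(k)=\min\Big\{LR^{1+\nu},\ \frac{R^2}{tk}+\frac{LR^{1+\nu}}{k^{(1+3\nu)/2}}\,e^{-\beta k/n}\Big\},
\end{align}
where $R$ bounds the initial sub-level set and $(L,\nu)$ describes the H\"older continuity of the sub-gradients. The case $\nu=0$ covers non-differentiable functions. Our main result, Theorem~\ref{main}, gives one explicit direction rule under which the entire sequence converges to a minimizer, the errors are summable, and the error after $k$ updates is ${\cal O}({\cal E}_{1/480}(k))$. Every update is of the form (\ref{update}), none is rejected, and the rule uses information from the iterates only. Theorem~\ref{lower} shows that every deterministic rule with this information has worst-case error $\Omega({\cal E}_{21}(k))$.

These results count updates. The rule of Theorem~\ref{main} computes barycenters of log-concave densities, which is expensive in arithmetic. We therefore also analyze a light rule, with ${\cal O}(n)$ operations per direction. It converges without boundedness of the sub-level sets (Proposition~\ref{light}), and it attains the optimal error at a prescribed horizon $k={\cal O}(n)$.

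Section~\ref{sec:related} reviews earlier methods. Section~\ref{sec:updates} studies single updates and pairs of updates. Section~\ref{sec:conv} contains the convergence theorems and the lower bound, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\medskip
\noindent{\bf Notation:}\\
$\bullet$ Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\bar\bs=\bs/\|\bs\|$, and $[a]_+=\max\{a,0\}$.\\
$\bullet$ $f:\R^n\to\R$ is convex, $\bx^*$ is any minimizer, and $f^*=f(\bx^*)$.\\
$\bullet$ $B$ is the closed ball with center $\bx^0$ and radius $R$. $\Gamma(R)$ is the class of such $f$ for which $X=\{\bx\mid f(\bx)\le f(\bx^0)\}$ lies in $B$.\\
$\bullet$ $\Gamma(R,L,\nu)$ consists of those $f\in\Gamma(R)$ with $\|\bs-\bs'\|\le L\|\by-\by'\|^\nu$ for all $\by,\by'\in X$, $\bs\in\partial f(\by)$ and $\bs'\in\partial f(\by')$, where $0^0=1$. Every $f\in\Gamma(R)$ belongs to some $\Gamma(R,L,0)$.\\
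$\bullet$ $C$ denotes a positive absolute constant, not always the same.

\section{Related works}\label{sec:related}

We compare our results with earlier ones and identify the ideas that we borrow.

\subsection{Differentiable convex functions}

With negative gradient directions, (\ref{update}) is the regularized steepest descent method of Iusem and Svaiter \cite{IS}, who proved convergence of the entire sequence. Without regularization, the iterates may fail to converge \cite{BP}.

The optimal dimension-free order $k^{-(1+3\nu)/2}$ is attained by universal methods \cite{Nes}; see \cite{JTZ} for a recent parameter-free method. The closest to Direction PPM is the method of Nesterov, Gasnikov, Guminov and Dvurechensky \cite{NGGD}. It alternates an exact line search toward an auxiliary point with one along the negative gradient. Our cycles in Section~\ref{sec:cycles} follow this pattern. Weighting gradients by their inverse norms comes from \cite{Levy,Orabona}, and Richt\'arik and Mahran \cite{RM} combine it with exact subspace searches. We use acceleration as a tool and do not claim it as new. The difficulty specific to (\ref{update}) is that the search stops before the minimum along the ray, so the orthogonality behind these line-search analyses is lost.

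\subsection{Non-differentiable convex functions}

Steepest descent with exact line search can converge to a non-minimizer \cite{Wolfe}. Bundle methods avoid this and have convergent iterates \cite{Kiwiel}, but they collect sub-gradients at trial points that may be rejected. Drori and Taylor \cite{DT} attain the optimal order $k^{-1/2}$ with one line search per iteration, started from an auxiliary point. Neither option is available in Direction PPM.

In fixed dimension, the center-of-gravity method \cite{Levin,Newman} has error $e^{-\Omega(k/n)}$, but it must query $f$ at the center, which Direction PPM may be unable to reach. We combine it with the proximal model of bundle methods. Each update toward a barycenter then either cuts off a fixed fraction of a volume or makes progress that pays for the inexactness of a proximal step.

The classical bounds give the polynomial and exponential factors in (\ref{E}) separately. To obtain their product we smooth the localization function, an idea related to the Steiner potential of Liu, Paes Leme and Schneider \cite{LLS}. Our lower bound uses the nested cubes of Nemirovski and Yudin \cite{NY} and the local smoothing of Guzm\'an and Nemirovski \cite{GN}, with an additional argument for the line search. We know of no earlier rule for Direction PPM with a valid ${\cal O}(1/k)$ guarantee on non-differentiable functions, and of no earlier determination of its minimax error.

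\section{Characterization of updates toward a target}\label{sec:updates}

\subsection{Scalar optimization}\label{sec:scalar}

The optimality condition for (\ref{update}) provides $\bs\in\partial f(\bu)$ such that
\begin{align}\label{opt}
\bs^\top\bar\bp\ge-w/t,\quad\text{with equality if } w>0.
\end{align}
As in \cite[Lemma 2]{HY}, this is the sub-gradient that we associate with the update; if there are several, any one will do. For differentiable $f$ it is $\nabla f(\bu)$. We write $\bs^k$ for the one at $\bx^k$, and let $\bs^0\in\partial f(\bx^0)$ be arbitrary.

\begin{defn}
A direction rule selects the direction at $\bx^k$ as a function of $(\bx^i,f(\bx^i),\bs^i)$, $0\le i\le k$. An update from $\bx$ is aimed at $\bz$ if $\bz=\bx+d\bar\bp$ with $d=\|\bz-\bx\|$. When $\bz=\bx$, any direction is allowed.
\end{defn}

\begin{lem}\label{onestep}
(i) Every update satisfies $w^2\le t(f(\bx)-f(\bu))$, and $f$ is non-increasing along the segment from $\bx$ to $\bu$.\\
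(ii) If the update is aimed at $\bz$ and $\eta=\bs^\top(\bu-\bz)$, then
\begin{align}
wd-w^2\le t[\eta]_+&\le wd,\label{eta}\\
2t\eta+w^2&\le\|\bx-\bz\|^2-\|\bu-\bz\|^2.\label{target}
\end{align}
\end{lem}
\begin{proof}
If $w=0$, then $\bu=\bx$ and $\eta=-d\,\bs^\top\bar\bp\le0$, so all claims hold. Let $w>0$. Then $f(\bx)\ge f(\bu)-w\bs^\top\bar\bp=f(\bu)+w^2/t$. The restriction of $f$ to the ray has a negative sub-gradient at $w$, so it decreases on $[0,w]$. Finally, $\bu-\bz=(w-d)\bar\bp$ gives $t\eta=w(d-w)$. This yields (\ref{eta}), and (\ref{target}) with equality.
\end{proof}

Part (i) is essentially \cite[Lemma 3]{HY}. It shows that the iterates stay in $X$, that the squared step-sizes are summable, and that the sequence is constant once it reaches a minimizer. In the upper bounds we may therefore assume that the iterates under consideration are not minimizers; in particular, $\bs\ne0$.

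Since $\eta\ge f(\bu)-f(\bz)$, an update aimed exactly at $\bx^*$ satisfies
\begin{align}\label{false}
2t(f(\bu)-f^*)+w^2\le\|\bx-\bx^*\|^2-\|\bu-\bx^*\|^2.
\end{align}
In \cite[Theorem 9(i)]{HY}, (\ref{false}) is asserted under the two relatedness assumptions alone. For a counterexample, take $f=\frac12(x_1^2+4x_2^2)$, $t=1$ and negative gradient directions. From $\bx=(28,7)$ we get $w=8\sqrt2$ and $\bu=(20,-1)$, and (\ref{false}) reads $532\le432$.

The rate in \cite[Lemma 10]{HY} fails as well. Take $f=\frac12\|\bx\|^2$ on $\R^2$ and $t=1$. A direction at angle $\theta\in[0,\pi/2)$ to $-\bx$ multiplies $f$ by $1-\frac34\cos^2\theta$, so we can arrange $f(\bx^k)=1/\log(k+2)$. In both examples the iterates tend to the minimizer and each direction makes an acute angle with the direction to it. Hence both assumptions hold.

Our targets will be points that the rule can compute. The next lemma treats updates that are long compared with the remaining error.

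\begin{lem}\label{long}
Let $\epsilon_0\ge\dots\ge\epsilon_K>0$ and $\Lambda>0$. Suppose that for at least $m>0$ indices $i$ there is $w\in[0,\Lambda]$ with $\epsilon_i\le\epsilon_{i-1}-w^2/t$ and $t\epsilon_i\le\Lambda w$. Then $\epsilon_K\le2\Lambda^2/(tm)$.
\end{lem}
\begin{proof}
Put $\alpha=t/\Lambda^2$. At these indices, $\epsilon_{i-1}\ge\epsilon_i(1+\alpha\epsilon_i)$ and $\alpha\epsilon_i\le1$. Thus $1/\epsilon_i-1/\epsilon_{i-1}\ge\alpha/(1+\alpha\epsilon_i)\ge\alpha/2$. Summation proves the claim.
\end{proof}

\subsection{Guided cycles}\label{sec:cycles}

A \emph{cycle} with guide $\bz_i$ and parameter $\rho>0$ consists of two updates. The first is aimed at $\bz_i$ and returns a point $\bu_i$ and a sub-gradient $\bs_i$. The second starts at $\bu_i$ and has direction $-\bar\bs_i$. We set
\begin{align*}
\delta_i(\by)=\bar\bs_i^\top(\bu_i-\by),\qquad\kappa_i=\max\{\rho,\delta_i(\bz_i)\}.
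\end{align*}
By convexity,
\begin{align}\label{depth}
\|\bs_i\|\,\delta_i(\bx^*)\ge f(\bu_i)-f^*\ge0.
\end{align}

The \emph{light guide} starts at $\bz_0=\bx^0$ and moves by
\begin{align}\label{lightguide}
\bz_{i+1}=\bz_i-\big([-\delta_i(\bz_i)]_++\rho^2/\kappa_i\big)\bar\bs_i.
\end{align}

\begin{lem}\label{energy}
For the light guide and every $\by$ with $\delta_i(\by)\ge0$,
\begin{align*}
\|\bz_{i+1}-\by\|^2\le\|\bz_i-\by\|^2-2\rho^2\delta_i(\by)/\kappa_i+3\rho^2.
\end{align*}
Moreover, $\delta_i(\bz_{i+1})\ge0$.
\end{lem}
\begin{proof}
Let $\bz'$ be the projection of $\bz_i$ onto the half-space $\{\delta_i\ge0\}$, and let $b=\rho^2/\kappa_i\le\rho$. Then $\bz_{i+1}=\bz'-b\bar\bs_i$, $0\le\delta_i(\bz')\le\kappa_i$, and $\|\bz'-\by\|\le\|\bz_i-\by\|$. The claims follow from
$\|\bz_{i+1}-\by\|^2=\|\bz'-\by\|^2-2b(\delta_i(\by)-\delta_i(\bz'))+b^2$ and $\delta_i(\bz_{i+1})=\delta_i(\bz')+b$.
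\end{proof}

The \emph{smoothed guide} for a horizon $N$ takes $\bz_i$ to be the barycenter of the density on $\R^n$ proportional to $e^{-V_i}$, where
\begin{align}\label{smooth}
V_i(\by)=\min_{\by'\in B}\Big\{U_i(\by')+\frac{\|\by-\by'\|^2}{2\rho^2}\Big\},\qquad
U_i(\by)=\frac{N\|\by-\bx^0\|^2}{24R^2}+\sum_{l<i}\Big[5-\frac{\delta_l(\by)}{\kappa_l}\Big]_+.
\end{align}

\begin{defn}
A run of length $N$ consists of cycles $i=0,\dots,N-1$, with arbitrary updates allowed before and between them. If $N<12n$, it uses the light guide with $\rho^2=R^2/N$. Otherwise it uses the smoothed guide with $\rho^2=12R^2/(N(e^{N/(12n)}-1))$.
\end{defn}

\begin{prop}\label{run}
Let $f\in\Gamma(R,L,\nu)$. The iterate $\bx$ at the end of a run of length $N$ satisfies
\begin{align}\label{runbound}
f(\bx)-f^*\le C\Big(\frac{R^2}{tN}+\frac{LR^{1+\nu}}{N^{(1+3\nu)/2}}\,e^{-N/(24n)}\Big).
\end{align}
\end{prop}
\begin{proof}
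See Appendix~\ref{app:run}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Runs of doubling length give the desired bound on the values. They do not by themselves control the iterates, because the guide may travel a distance of order $R$ in every run. We give two ways to obtain convergence.

Both use two elementary facts. A non-negative sequence converges if its increases have a finite sum. A sequence of points converges if its distance to each minimizer converges and one of its cluster points is a minimizer.

\subsection{Directions from the light guide}

\begin{prop}\label{light}
Let $f:\R^n\to\R$ be convex and have a minimizer. Perform consecutive cycles with the light guide, using parameter $\rho_i>0$ in cycle $i$, where $\sum_i\rho_i=\infty$ and $\sum_i\rho_i^2<\infty$. Then the entire sequence of iterates converges to a minimizer.
\end{prop}
\begin{proof}
Let $\bx_i$ be the iterate at the start of cycle $i$, let $w_i,w_i'$ be the two step-sizes, and put $d_i=\|\bx_i-\bz_i\|$ and $\eta_i=\bs_i^\top(\bu_i-\bz_i)$. The second update satisfies
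\begin{align}\label{second}
\|\bx_{i+1}-\by\|^2=\|\bu_i-\by\|^2-2w_i'\delta_i(\by)+w_i'^2.
\end{align}
Use (\ref{second}) with $\by=\bz_{i+1}$, and then Lemma~\ref{energy} with $\by=\bu_i$. Since $\|\bu_i-\bz_i\|=|d_i-w_i|$, we get
\begin{align*}
d_{i+1}^2\le d_i^2-2w_id_i+w_i^2+w_i'^2+3\rho_i^2.
\end{align*}
Hence $d_i$ has a limit $d_\infty$ and $\sum_iw_id_i<\infty$. By (\ref{eta}), $\sum_i[\eta_i]_+<\infty$. Lemma~\ref{energy} also shows that $\|\bz_i-\bx^*\|$ converges for every minimizer and that $\sum_i\rho_i^2\delta_i(\bx^*)/\kappa_i<\infty$. In particular the iterates are bounded, so $\|\bs_i\|\le M$ for some $M$.

If $f(\bu_i)-f^*\ge\epsilon>0$ for all $i$, then (\ref{depth}) gives
\begin{align*}
\frac{\rho_i^2\delta_i(\bx^*)}{\kappa_i}\ge\frac{\epsilon\rho_i^2}{M\rho_i+[\eta_i]_+}\ge\frac{\epsilon\,(M\rho_i-[\eta_i]_+)}{M^2}.
\end{align*}
The right-hand side has infinite sum, a contradiction. Thus the values tend to $f^*$, and all cluster points of the iterates are minimizers.

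If $d_\infty=0$, the guides have a minimizer as a cluster point. They therefore converge, and so do $\bx_i$ and $\bu_i$. If $d_\infty>0$, then $\sum_iw_i<\infty$. Together with (\ref{second}) for $\by=\bx^*$, this shows that the increases of $\|\bx^k-\bx^*\|^2$ have a finite sum, for every minimizer. Again the iterates converge.
\end{proof}

For $N<12n$, the choice $\rho_i=R\sqrt N/\max\{i,N\}$ gives both Proposition~\ref{light} and, for $f\in\Gamma(R,L,\nu)$, the bound (\ref{runbound}) after $2N$ updates.

\subsection{Directions from barycenters}

We now obtain convergence together with the optimal error at every $k$. The rule works in stages. It maintains an \emph{anchor} $\bc\in B$, which takes one inexact proximal step with a large parameter $T$ in each stage. At the current iterate $\bx=\bx^k$, $k\ge1$, define
\begin{align*}
\ell(\by)=\max_{1\le i\le k}\{f(\bx^i)+(\bs^i)^\top(\by-\bx^i)\},\qquad
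q(\by)=f(\bx)-\ell(\by)-\frac{\|\by-\bc\|^2}{2T},\qquad G=\max_Bq.
\end{align*}
These objects are recomputed after every update. We have $\ell\le f$ and $\ell(\bx)=f(\bx)$, and $q$ is concave. While $\bc$ and $T$ are fixed, an update with step-size $w$ lowers $q$ everywhere by at least $w^2/t$.

\medskip
\noindent{\bf Barycentric rule.} The inputs are $\bx^0$, $t$ and $R$. Start with $\bc=\bx^0$. In stage $j=0,1,\dots$, put $N=2^j$ and $T=tN/200$, initialize a new run of length $N$, and proceed as follows.
\begin{enumerate}
\item Make one update aimed at $\bc$.
\item Repeat (a) and (b) as long as $G>R^2/(TN)$ and the stage contains fewer than $N$ serious updates and fewer than $N$ cutting updates.
\begin{enumerate}
\item Make one update aimed at the barycenter $\bz$ of the density on $B$ proportional to $[q]_+^n$.
\item With $\eta=\bs^\top(\bu-\bz)$ and the value of $G$ before this update, call the update \emph{serious} if
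\begin{align}\label{serious}
\eta>\frac G{16}+\frac{\|\bz-\bc\|^2}{2T}.
\end{align}
Otherwise call it \emph{cutting}, and perform the next cycle of the run.
\end{enumerate}
\item Replace $\bc$ by the maximizer of $q$ over $B$.
\end{enumerate}

We use Gr\"unbaum's inequality in the following form \cite[Lemma 5.12]{LV}: for a log-concave probability density on $\R^n$, every closed half-space containing the barycenter has probability at least $1/e$.

\begin{lem}\label{cut}
Let $f\in\Gamma(R)$ and $Z=\int_B[q]_+^n$.\\
(i) A cutting update multiplies $Z$ by at most $0.9$.\\
(ii) Stage $j$ has ${\cal O}(j+1)$ cutting updates, with a constant depending on $f$, $n$, $t$ and $R$.
\end{lem}
\begin{proof}
(i) Let $Q=\{\by\in B\mid q(\by)>0\}$ before the update. Contract $Q$ by the factor $1/2$ toward the maximizer of $q$. On the resulting set $q\ge G/2$, so $Z\ge(G/4)^n\vol Q$. The new function $q^+$ satisfies $q^+\le q$ and
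\begin{align*}
q^+(\by)\le\bs^\top(\bu-\by)-\frac{\|\by-\bc\|^2}{2T}.
\end{align*}
The right-hand side is concave and is at most $G/16$ at $\bz$. It is therefore at most $G/16$ on some closed half-space $H$ containing $\bz$. Gr\"unbaum's inequality yields
\begin{align*}
\int_B[q^+]_+^n\le\int_{B\setminus H}[q]_+^n+(G/16)^n\vol Q\le(1-1/e+4^{-n})Z\le0.9\,Z.
\end{align*}

(ii) Let $M$ bound the sub-gradients on $X$. Since $\ell$ is $M$-Lipschitz and $\ell(\bx)=f(\bx)$, we have $|q|\le A:=2MR+400R^2/t$ on $B$. Suppose $G>0$, and contract $B$ by the factor $G/(4A)$ toward the maximizer. On the resulting set $q\ge G/2$. Hence
\begin{align*}
(G^2/(8A))^n\vol B\le Z\le A^n\vol B.
\end{align*}
No update within the stage increases $Z$. Just before its $m$-th cutting update, we thus have $(G^2/(8A^2))^n\le0.9^{m-1}$ and $G>200R^2/(t4^j)$. Taking logarithms proves the claim.
\end{proof}

\begin{thm}\label{main}
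Let $f\in\Gamma(R)$ and $t>0$, and let $\{\bx^k\}$ be generated by Direction PPM with the barycentric rule.\\
(i) The entire sequence $\{\bx^k\}$ converges to a minimizer of $f$.\\
(ii) $\sum_k(f(\bx^k)-f^*)<\infty$, and $f(\bx^k)-f^*=o(1/k)$.\\
(iii) For all $\nu\in[0,1]$ and $L>0$ such that $f\in\Gamma(R,L,\nu)$, and all $k\ge1$,
\begin{align*}
f(\bx^k)-f^*\le C\,{\cal E}_{1/480}(k).
\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Optimality of the rate of convergence}

The term $R^2/(tk)$ in (\ref{E}) has the form of the worst-case bound for PPM. It involves neither the dimension nor the smoothness of $f$, and it dominates for large $k$. The second term is the cost of learning the directions. Both are necessary, even for a rule that knows all parameters.

\begin{thm}\label{lower}
Let $n\ge2$, $k\ge1$, $\nu\in[0,1]$ and $t,L,R>0$. For every deterministic direction rule there is a differentiable $f\in\Gamma(R,L,\nu)$ such that
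\begin{align*}
f(\bx^k)-f^*\ge{\cal E}_{21}(k)/C.
\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Direction PPM needs no assumption about the limit of its iterates. Directions computed from first-order information at the iterates give convergence of the entire sequence and the rate $o(1/k)$ of PPM, with or without differentiability. Its minimax error is (\ref{E}), up to an absolute factor and the constant in the exponent.

The analysis assumes a finite-valued function and exact scalar searches that return a sub-gradient satisfying (\ref{opt}). The rates are stated in terms of a known radius for the sub-level set, and the lower bound concerns deterministic rules. We have not tested the rules numerically. It remains open whether all of Theorem~\ref{main} can be achieved with ${\cal O}(n)$ operations per direction.

\appendix

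\section{Proof of Theorem \ref{main}}\label{app:main}

Let $T_j$ and $\bc_j$ be the parameter and the anchor used in stage $j$. Let $\epsilon_j$ and $G_j$ be the values of $f(\bx)-f^*$ and $G$ when its loop ends. We prove (iii), (ii) and (i), in this order.

\medskip
\noindent(iii) We claim that $\epsilon_j$ obeys the bound (\ref{runbound}) with $N=2^j$. If the stage has $N$ cutting updates, its run is complete and Proposition~\ref{run} applies. Otherwise we use
\begin{align*}
\epsilon_j\le q(\bx^*)+\frac{\|\bx^*-\bc_j\|^2}{2T_j}\le G_j+\frac{2R^2}{T_j}.
\end{align*}
This proves the claim if $G_j\le R^2/(T_jN)$. In the remaining case, $G_j>0$ and there are $N$ serious updates. By (\ref{serious}) and (\ref{eta}), each has $tG\le16t\eta\le32Rw$, and each lowers $G$ by at least $w^2/t$. All step-sizes are at most $2R$. Lemma~\ref{long}, applied to the successive values of $G$ with $\Lambda=32R$, gives $G_j\le2048R^2/(tN)$. The claim follows.

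Stage $j$ contains at most $4N+1\le5\cdot2^j$ updates, so it ends within the first $10\cdot2^j$ updates. For $k\ge10$, choose $j$ with $10\cdot2^j\le k<20\cdot2^j$ and use $f(\bx^k)-f^*\le\epsilon_j$. Since $0\in\partial f(\bx^*)$, we also have $f(\bx^k)-f^*\le\|\bs^0\|\,\|\bx^0-\bx^*\|\le LR^{1+\nu}$. This gives the other term of the minimum in (\ref{E}) and covers $k<10$.

\medskip
\noindent(ii) From now on, constants in ${\cal O}(\cdot)$ may depend on $f$, $n$, $t$ and $R$. The claim with $\nu=0$ gives $\epsilon_j={\cal O}(2^{-j})$. By Lemma~\ref{onestep}, each step in stage $j\ge1$ has length at most $\sqrt{t\epsilon_{j-1}}={\cal O}(2^{-j/2})$. Let $W_j$ be the total length of the non-serious updates in stage $j$, including the opening update and the cycles. By Lemma~\ref{cut} there are ${\cal O}(j+1)$ of these updates, so
\begin{align}\label{W}
\sum_jW_j<\infty.
\end{align}

Let $P_j\ge0$ be the sum of $t\eta$ over the serious updates of stage $j$. For large $j$, Lemma~\ref{cut} shows that the stage has fewer than $N$ cutting updates. Then either $T_jG_j\le R^22^{-j}$, or there are $N$ serious updates and $P_j\ge tNG_j/16=12.5\,T_jG_j$. In both cases,
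\begin{align}\label{TG}
T_jG_j\le P_j/12+R^22^{-j}.
\end{align}

Consider a serious update, and put $r=\|\bz-\bc\|$. By (\ref{serious}) and Lemma~\ref{onestep}(i),
\begin{align}\label{wr}
2wr\le\frac{tr^2}{2T}+\frac{2Tw^2}t\le t\eta+2T(f(\bx)-f(\bu)).
\end{align}
Combining this with (\ref{target}), we obtain
\begin{align}
\|\bu-\bc\|^2-\|\bx-\bc\|^2&=\|\bu-\bz\|^2-\|\bx-\bz\|^2+2(\bu-\bx)^\top(\bz-\bc)\nonumber\\
&\le-t\eta+2T(f(\bx)-f(\bu)).\label{toward}
\end{align}
Any other update increases $\|\bx-\bc\|^2$ by at most $4Rw$, because all three points lie in $B$.

Next consider the move of the anchor. Strong concavity gives $q(\by)\le G_j-\|\by-\bc_{j+1}\|^2/(2T_j)$ on $B$. Since $\ell\le f$, it follows that
\begin{align}\label{anchor}
\|\by-\bc_{j+1}\|^2\le\|\by-\bc_j\|^2+2T_jG_j-2T_j(f(\bx)-f(\by))\qquad(\by\in B),
\end{align}
where $\bx$ is the last iterate of the stage.

Put $E_j=T_j\epsilon_j$, and let $D_j$ be the value of $\|\bx-\bc\|$ at the start of stage $j$. Note that $2T_j(\epsilon_{j-1}-\epsilon_j)=4E_{j-1}-2E_j$. We sum the estimates for the updates over the stage, and use (\ref{anchor}) with $\by=\bx$ and with $\by=\bx^*$. This gives
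\begin{align}
D_{j+1}^2&\le D_j^2-P_j+4E_{j-1}-2E_j+4RW_j+2T_jG_j,\nonumber\\
\|\bc_{j+1}-\bx^*\|^2&\le\|\bc_j-\bx^*\|^2-2E_j+2T_jG_j.\label{fejer}
\end{align}
Define $\Phi_j=2\|\bc_j-\bx^*\|^2+D_j^2+4E_{j-1}\ge0$. By (\ref{TG}), for large $j$,
\begin{align*}
\Phi_{j+1}-\Phi_j\le-P_j-2E_j+4RW_j+6T_jG_j\le-\tfrac12P_j-2E_j+4RW_j+6R^22^{-j}.
\end{align*}
With (\ref{W}), we conclude that
\begin{align}\label{sums}
\sum_jP_j<\infty,\qquad\sum_jE_j<\infty,\qquad\sum_jT_j[G_j]_+<\infty.
\end{align}
The errors of the iterates in stage $j\ge1$ sum to at most $5\cdot2^j\epsilon_{j-1}=2000E_{j-1}/t$. Thus all errors are summable. As they are non-increasing, they are $o(1/k)$.

\medskip
\noindent(i) Record $\|\bx-\bc\|^2$ after every update and every move of the anchor. By (\ref{toward}) and (\ref{anchor}), its increases in stage $j$ total at most $4E_{j-1}+4RW_j+2T_j[G_j]_+$. These numbers are summable, so $\|\bx-\bc\|$ has a limit $D_\infty$.

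Suppose that $D_\infty=0$. The iterates are bounded and their values tend to $f^*$, so the anchors have a minimizer as a cluster point. By (\ref{fejer}) and (\ref{sums}), $\|\bc_j-\bx^*\|$ converges for every minimizer. Hence the anchors converge, and the iterates have the same limit.

Suppose that $D_\infty>0$. For a serious update, (\ref{eta}) and (\ref{wr}) give
\begin{align*}
w\|\bx-\bc\|\le wd+wr\le\tfrac32t\eta+w^2+T(f(\bx)-f(\bu)).
\end{align*}
By (\ref{sums}) and Lemma~\ref{onestep}(i), the right-hand side is summable over all serious updates. Their total length is therefore finite. With (\ref{W}), this makes $\{\bx^k\}$ a Cauchy sequence. In both cases the limit is a minimizer, by (ii).
\qed

\section{Acceleration by guided cycles}\label{app:run}

We prove Proposition~\ref{run}. Fix a minimizer $\bx^*$, and call cycle $i$ \emph{good} if $\delta_i(\bx^*)\le5\kappa_i$. For both guides, the definition of a run gives
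\begin{align}\label{rho}
\rho\le5RN^{-1/2}e^{-N/(24n)}.
\end{align}

\begin{lem}\label{good}
In a run of length $N$, at least $N/60$ cycles are good, and $\|\bz_i-\bx^*\|\le2R$ for all $i$.
\end{lem}
\begin{proof}
For the light guide, sum Lemma~\ref{energy} with $\by=\bx^*$ and use $N\rho^2=R^2$. This gives $\|\bz_i-\bx^*\|^2\le4R^2$ and $\sum_i\delta_i(\bx^*)/\kappa_i\le2N$. Thus at least $3N/5$ cycles are good.

For the smoothed guide, $V_i$ is convex and grows quadratically. Put $I_i=\int e^{-V_i}$, and take probabilities and expectations with respect to the log-concave density $e^{-V_i}/I_i$. Let $\by^\circ\in B$ be the minimizer in the definition of $V_i(\by)$. For a unit vector $\bv$, set $\xi(\by)=\bv^\top(\by-\by^\circ)/\rho$. Using $\by^\circ$ as a candidate in (\ref{smooth}), we find
\begin{align*}
V_i(\by-\tau\rho\bv)\le V_i(\by)-\tau\xi(\by)+\tau^2/2\qquad(\tau\in\R).
\end{align*}
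Translation invariance of the integral now gives $\mathbb E\,e^{\tau\xi}\le e^{\tau^2/2}$. Hence $\mathbb E\,\xi=0$ and $\mathbb P(\xi\ge2)\le e^{-2}$. The first fact, for all $\bv$, shows that $\bz_i=\mathbb E\,\by^\circ\in B$. This proves the distance bound.

Take $\bv=\bar\bs_i$. By Gr\"unbaum's inequality, with probability at least $e^{-1}-e^{-2}$ we have both $\delta_i(\by)\le\delta_i(\bz_i)$ and $\xi(\by)<2$. For such $\by$,
\begin{align*}
\delta_i(\by^\circ)=\delta_i(\by)+\rho\,\xi(\by)\le3\kappa_i.
\end{align*}
The function $U_{i+1}-U_i=[5-\delta_i/\kappa_i]_+$ is then at least $2$ at $\by^\circ$, and it is $(1/\rho)$-Lipschitz. The objective that defines $V_i(\by)$ is $\rho^{-2}$-strongly convex on $B$. Therefore
\begin{align*}
V_{i+1}(\by)\ge V_i(\by)+\min_{r\ge0}\Big\{\frac{r^2}{2\rho^2}+2-\frac r\rho\Big\}=V_i(\by)+\frac32.
\end{align*}
Since $V_{i+1}\ge V_i$ everywhere,
\begin{align*}
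I_{i+1}/I_i\le1-(e^{-1}-e^{-2})(1-e^{-3/2})<e^{-1/6}.
\end{align*}

Dropping the constraint in $V_0$, and using the candidate $\bx^*$ in $V_N$, we get
\begin{align*}
I_0\le\big(2\pi(\rho^2+12R^2/N)\big)^{n/2}=(2\pi\rho^2)^{n/2}e^{N/24},\qquad I_N\ge(2\pi\rho^2)^{n/2}e^{-U_N(\bx^*)}.
\end{align*}
Thus $U_N(\bx^*)\ge N/8$, whereas $U_0(\bx^*)\le N/24$. The terms $[5-\delta_i(\bx^*)/\kappa_i]_+$ therefore sum to at least $N/12$. Each is at most $5$ by (\ref{depth}), and each vanishes unless its cycle is good.
\end{proof}

Write $\epsilon(\cdot)=f(\cdot)-f^*$. Call an update \emph{long} if its step-size $w$ and the error $\epsilon$ at its endpoint satisfy $t\epsilon\le20Rw$. If the run has at least $N/120$ long updates, Lemma~\ref{long} with $\Lambda=20R$ bounds the final error by $CR^2/(tN)$. We may thus assume that at least $N/120$ good cycles contain no long update.

Consider such a cycle, drop its index, and denote its step-sizes by $w,w'$ and its endpoint by $\bx^+$. By Lemma~\ref{good}, its starting point is within distance $4R$ of $\bz$. If $\kappa=\delta(\bz)$, then (\ref{depth}) and (\ref{eta}) give $t\epsilon(\bu)\le5t\eta\le20Rw$, and the first update is long. Hence $\kappa=\rho$, and
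\begin{align}\label{slope}
\|\bs\|\ge\epsilon(\bu)/(5\rho).
\end{align}
For $\nu=0$ we have $\|\bs\|\le L$. Then $\epsilon(\bu)\le5\rho L$, and (\ref{rho}) completes the proof.

Let $\nu>0$. Condition (\ref{opt}) for the second update, with sub-gradient $\bs'$, gives
\begin{align*}
w'/t\ge\bar\bs^\top\bs'\ge\|\bs\|-L(w')^\nu.
\end{align*}
If $L(w')^\nu\le\|\bs\|/2$, then $t\epsilon(\bx^+)\le t\epsilon(\bu)\le2Rt\|\bs\|\le4Rw'$, and the second update is long. Hence $w'>r:=(\|\bs\|/(2L))^{1/\nu}$. By Lemma~\ref{onestep}(i) and the sub-gradient inequality at $\bu-r\bar\bs\in X$,
\begin{align*}
f(\bx^+)\le f(\bu-r\bar\bs)\le f(\bu)-r(\|\bs\|-Lr^\nu)=f(\bu)-r\|\bs\|/2.
\end{align*}
Put $\alpha=(10\rho)^{-1}(10\rho L)^{-1/\nu}$. With (\ref{slope}), we obtain $\epsilon(\bx^+)\le\epsilon(\bu)(1-\alpha\epsilon(\bu)^{1/\nu})$. Since $(1-a)^{-1/\nu}\ge1+a$ for $0\le a<1$, the cycle increases $\epsilon^{-1/\nu}$ by at least $\alpha$. No update decreases this quantity. The final error is therefore at most
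\begin{align*}
\big(120/(\alpha N)\big)^\nu=10\rho L\,(1200\rho/N)^\nu,
\end{align*}
and (\ref{rho}) gives (\ref{runbound}).
\qed

\section{Proof of Theorem \ref{lower}}\label{app:lower}

Assume $\bx^0=0$. For a convex $1$-Lipschitz function $\phi$, let
$\phi_\mu(\bx)=\min_{\by}\{\phi(\by)+\|\bx-\by\|^2/(2\mu)\}$ be its Moreau envelope. We use the following standard properties. The minimum is attained within distance $\mu$ of $\bx$, and $\phi-\mu/2\le\phi_\mu\le\phi$. The envelope is convex and differentiable, and its gradient is $(1/\mu)$-Lipschitz with norm at most $1$. Since $\min\{2,r/\mu\}\le2(r/\mu)^\nu$, the function $\gamma\phi_\mu$ has the required H\"older constant whenever $0<\gamma\le L\mu^\nu/2$. By (\ref{opt}), its step-sizes are at most $t\gamma$.

We construct one function for each of the two terms in the sum in (\ref{E}).

\medskip
\noindent{\em The first term.} Take $\phi=\|\cdot-\by\|$ with $\|\by\|=R/2$. Let $\mu=R/4$, $\gamma=\min\{R/(8tk),L\mu^\nu/2\}$ and $f=\gamma\phi_\mu$. Then $X$ is the ball of radius $R/2$ about $\by$, which lies in $B$. For any directions, $\|\bx^k-\by\|\ge R/2-kt\gamma\ge3R/8$. Hence
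\begin{align}\label{low1}
f(\bx^k)-f^*\ge\gamma R/4\ge\tfrac1{32}\min\{R^2/(tk),LR^{1+\nu}\}.
\end{align}

\medskip
\noindent{\em The second term.} Let $m=\min\{k+1,\lfloor n/2\rfloor\}$. Here $\|\cdot\|_\infty$ denotes the largest absolute value among the first $2m$ coordinates. Split the indices $0,\dots,k$ into consecutive blocks $b=0,\dots,J$ of size $m$, the last possibly shorter, so that $J=\lfloor k/m\rfloor$. Put
\begin{align*}
a_b=\frac{8^{-b}R}{8\sqrt m},\quad\gamma_b=16^{-b},\quad\sigma_b=\frac{a_b}{8m},\quad h_0=0,\quad h_{b+1}=h_b-\frac{\gamma_ba_b}2,\quad\mu=\frac{\sigma_J}4.
\end{align*}
We build $\phi$ as a maximum of terms, starting with $\|\bx\|-R/2$. At each moment, $f=\frac12L\mu^\nu\phi_\mu$ refers to the terms chosen so far. Let $\by_0=0$. At the start of block $b$, add the term
\begin{align}\label{wall}
h_b+\gamma_b(\|\bx-\by_b\|_\infty-2a_b).
\end{align}
For the index $i$ in position $l\in\{0,\dots,m-1\}$ of this block, add the term
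\begin{align}\label{piece}
h_b+\gamma_b(\bv_i^\top(\bx-\by_b)-l\sigma_b),\qquad\bv_i\in{\cal V}_i.
\end{align}
The set ${\cal V}_i$ consists of the vectors with $\|\bv\|_1=1$ that are supported on at most two \emph{free} coordinates. A coordinate is free if it is among the first $2m$ and is not in the support of an earlier vector of the block. At least two coordinates are free at each choice. At the end of the block, set $\by_{b+1}=\by_b-a_b\sum_i\operatorname{sign}(\bv_i)$, where the sum is over the block and the sign is taken coordinate-wise. Then
\begin{align}\label{shift}
\|\by_{b+1}-\by_b\|_\infty=a_b,\qquad\bv_i^\top(\by_{b+1}-\by_b)=-a_b.
\end{align}

{\em Choice of $\bv_i$.} Let $\psi(\bx)=\max_{\bv\in{\cal V}_i}\bv^\top(\bx-\by_b)\ge0$; this is the largest absolute value of a free coordinate of $\bx-\by_b$. We claim that $\bv_i$ can be chosen so that the iterate $\bx^i$, computed after adding (\ref{piece}), satisfies
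\begin{align}\label{active}
\bv_i^\top(\bx^i-\by_b)=\psi(\bx^i).
\end{align}
For $i=0$ any choice works. For $i\ge1$, the rule has already selected a direction $\bar\bp$. Let $\omega(\bv)\in[0,w_{\max}]$, where $w_{\max}=tL\mu^\nu/2$, be the step-size that results from the choice $\bv_i=\bv$. It is the unique minimizer over this interval of a function jointly continuous in $(w,\bv)$, so $\omega$ is continuous.

Consider the pairs $(w,\bv)\in[0,w_{\max}]\times{\cal V}_i$ for which $\bv$ attains $\psi(\bx^{i-1}+w\bar\bp)$. They contain a continuous path from $w=0$ to $w=w_{\max}$. Indeed, the interval splits into finitely many closed subintervals, on each of which one signed coordinate vector attains the maximum. At a common endpoint, two such vectors on different coordinates are joined by a segment of maximizers in ${\cal V}_i$. If the two vectors are opposite, then $\psi=0$ there and every element of ${\cal V}_i$ is a maximizer, so we join them through another free coordinate. Along this path, $\omega(\bv)-w$ starts non-negative and ends non-positive. A zero gives (\ref{active}).

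{\em Consistency.} We show that every later term is, at $\bx^i$, at least $\gamma_b\sigma_b$ below (\ref{wall}) or (\ref{piece}). For later terms of the same block, this follows from (\ref{active}). For later blocks, put $K_b(\bx)=h_b+\gamma_b\|\bx-\by_b\|_\infty$. All terms of block $b$ are at most $K_b$, and (\ref{shift}) gives
\begin{align*}
K_{b+1}(\bx)\le h_b+\gamma_b(\|\bx-\by_b\|_\infty-7a_b)/16\le K_b(\bx).
\end{align*}
Thus $K_{b+1}$ bounds all terms of later blocks. If $\|\bx^i-\by_b\|_\infty\le2a_b$, then $K_{b+1}(\bx^i)\le h_b-5\gamma_ba_b/16$, while (\ref{piece}) is at least $h_b-\gamma_ba_b/8$ at $\bx^i$. Otherwise (\ref{wall}) exceeds $K_{b+1}$ at $\bx^i$ by at least $5\gamma_ba_b/16$. Since $\sigma_b\le a_b/8$, we have the stated margin in both cases.

The terms being compared are $\gamma_b$-Lipschitz, and $2\mu\le\sigma_b/2$. Later terms therefore change neither $\phi$ within distance $2\mu$ of $\bx^i$, nor $f$ within distance $\mu$. Optimality in (\ref{update}) is a local condition, by convexity. Hence the rule, applied to the final function $f$, produces exactly the constructed iterates, values and gradients. Moreover, $\phi_\mu(0)\le\phi(0)=0$ and $\phi_\mu(\bx)\ge\|\bx\|-R/2-\mu/2$, so $X\subset B$. Thus $f\in\Gamma(R,L,\nu)$.

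{\em The remaining error.} By (\ref{active}), the last term (\ref{piece}) is at least $h_J-\gamma_Ja_J/8$ at $\bx^k$. Taking the envelope lowers this affine function by at most $\gamma_J^2\mu/2$. Therefore
\begin{align*}
\phi_\mu(\bx^k)\ge h_J-\gamma_Ja_J/4.
\end{align*}
We compare this with $\phi$ at $\by=\by_{J+1}$. Put $g_b=h_b-\gamma_ba_b$. Then $g_{b+1}=h_b-\frac{65}{128}\gamma_ba_b$, so $g_b$ is increasing. By (\ref{shift}), the terms of block $J$ are at most $g_J$ at $\by$. For $b<J$ we have $\|\by-\by_{b+1}\|_\infty\le a_b/7$, so the terms of block $b$ are at most $h_b-\frac67\gamma_ba_b\le g_{b+1}\le g_J$. Finally, $\|\by\|\le\frac87a_0\sqrt{2m}\le R/4$, so $\|\by\|-R/2\le-a_0\le g_J$. Hence $\phi_\mu(\by)\le g_J$, and
\begin{align*}
f(\bx^k)-f^*\ge\tfrac38L\mu^\nu\gamma_Ja_J\ge\frac{LR^{1+\nu}}{C\,m^{(1+3\nu)/2}}\,1024^{-J}.
\end{align*}
We have $m\le2k$. Also, $J=0$ if $m=k+1$, and otherwise $m\ge n/3$ and $J\le3k/n$. Since $3\log1024<21$,
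\begin{align}\label{low2}
f(\bx^k)-f^*\ge\frac{LR^{1+\nu}}{C\,k^{(1+3\nu)/2}}\,e^{-21k/n}.
\end{align}
The larger of the bounds (\ref{low1}) and (\ref{low2}) is at least ${\cal E}_{21}(k)/C$.
\qed

\end{document}
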